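# Sampling convex bodies without error: a linear number of points is enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every convex body $K\subset\mathbf R^n$ contains at most $Cn$ points which, with suitable positive weights, have exactly the barycenter and the inertia matrix of $K$. The order of this bound is optimal. Equal weights are possible if $K$ is dilated by a factor $1+o(1)$. Both facts follow from a sampling theorem: in an isotropic convex body, $Cn$ uniformly distributed points can be coupled so that their empirical inertia matrix is polynomially close to the identity in Hilbert–Schmidt norm. The proofs use stochastic localization, the moments method and the recent solution of the Kannan–Lovász–Simonovits conjecture.

## 1. Introduction and the main results

*Notation.* We write $C,c$ for positive absolute constants and $\ell$ for a factor of the form $C\log^C n$. All three may vary between occurrences. The Euclidean, operator and Hilbert–Schmidt norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{HS}$. For a random number, vector or operator $Y$ we set $\|Y\|_p=(\mathbf E\|Y\|^p)^{1/p}$. Throughout, $X$ is uniformly distributed on a convex body $K\subset\mathbf R^n$ and $\mu$ is its law. The body is *isotropic* if $\mathbf EX=0$ and $\mathbf EX\otimes X=\mathrm{Id}$, which can always be arranged by an affine map.

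Kannan, Lovász and Simonovits [13] asked how many points of an isotropic body are needed for
$$A^N=\frac1N\sum_{i=1}^N X_i\otimes X_i$$
to be within $\varepsilon$ of the identity. After work of Bourgain [6] and Rudelson [20], Aubrun [2] showed that $Cn/\varepsilon^2$ independent points suffice when $K$ is unconditional. Adamczak, Litvak, Pajor and Tomczak-Jaegermann [1] proved this for all bodies.

Independent points cannot do better, because of the Marchenko–Pastur law [19]. The deterministic selection of Batson, Spielman and Srivastava [3], which allows weights and applies to any isotropic vector, also uses $Cn/\varepsilon^2$ points. In that generality the dependence on $\varepsilon$ is unavoidable. For instance, the inertia matrix of the vectors $\pm(e_i-e_j)$ is reproduced exactly only if all $n(n-1)/2$ directions are kept.

The case $\varepsilon=0$ is a classical problem on cubature formulas. Tchakaloff's theorem [22] gives an exact formula with positive weights and about $n^2/2$ nodes in $K$. At least $n+1$ nodes are necessary. Stroud [21] attains this number, but his nodes may lie outside $K$. Linear bounds are known for special bodies such as the cube and the simplex [16]. We know of no published bound better than quadratic that is valid for all convex bodies.

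**Theorem 1.** *For every convex body $K\subset\mathbf R^n$ there are $N\leqslant Cn$ points $x_i\in K$ and weights $\lambda_i>0$ such that, for every polynomial $q$ of degree at most two,*
$$\sum_{i=1}^N\lambda_iq(x_i)=\frac1{\operatorname{vol}K}\int_Kq(x)\,dx .$$

The construction is random. Its main step shows that the error in the sampling problem is due to independence alone.

**Theorem 2.** *Let $K\subset\mathbf R^n$ be an isotropic convex body and let $N\geqslant Cn$. There are dependent random points $X_1,\dots,X_N$, each uniformly distributed on $K$, such that*
$$\mathbf E\|A^N-\mathrm{Id}\|_{HS}^2\leqslant Cn^{-1/10}.$$

For independent points the left-hand side is at least $n(n-1)/N$, so they would need $N\geqslant cn^{2.1}$ for the same accuracy. The weights in Theorem 1 are not equal. We obtain equal weights at the price of a small dilation.

**Theorem 3.** *Let $K\subset\mathbf R^n$ be an isotropic convex body. There are $N\leqslant Cn$ points $x_i\in(1+Cn^{-1/20})K$ such that $\sum x_i=0$ and $\frac1N\sum x_i\otimes x_i=\mathrm{Id}$.*

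**Question 1.** Does Theorem 3 hold without the dilation? Can one take $N=n+1$?

*Remark.* If $K=-K$, symmetrizing the nodes of Theorem 1 gives a formula of degree three with at most $Cn$ nodes.

## 2. The coupling approach: auxiliary results and the structure of the proof

We assume that $K$ is isotropic, so that $B_2^n\subset K\subset(n+1)B_2^n$ [12]. We also assume that $n$ is large. Bounded dimensions are covered by Tchakaloff's theorem, by independent points and by a regular simplex, respectively.

Let $p$ be the least even integer above $20\log n$. Our $L^p$ estimates hold equally with $2p$ or $4p$ in place of $p$. The sample size $M$ always lies in $[n,n^2]$, so a maximum over $M$ variables costs only a constant factor in $L^p$.

We use four known results.

**(T1)** *The Kannan–Lovász–Simonovits inequality* (see [5] for a proof and its history). Every log-concave probability measure $\nu$ satisfies
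$$\operatorname{Var}_\nu f\leqslant C\|\operatorname{Cov}\nu\|\int|\nabla f|^2d\nu .$$
Hence a $1$-Lipschitz function of independent copies of $X$ and of standard Gaussian vectors is within $Cp$ of its median in $L^p$. Also, $\mu$ has Cheeger constant at least $c$ [17].

**(T2)** Let $Y_1,\dots,Y_M$ be i.i.d. centered vectors in $\mathbf R^n$. Suppose that $\|\langle Y_1,u\rangle\|_3\leqslant a$ for all unit $u$, and that $\max|Y_i|\leqslant a\sqrt n$ with probability at least $0.9$. Then the matrix with rows $Y_i$ has norm at most $Ca\sqrt M$ with probability at least $3/4$. This is Tikhomirov's theorem [23], applied after adding independent Gaussian vectors to make $Y_i/a$ isotropic.

**(T3)** *Rudelson's inequality* ([20]; for this form see [8, Theorem A.1]). If $U_1,\dots,U_M$ are i.i.d. positive semidefinite matrices of size at most $n^2$, then
$$\Big\|\sum U_i\Big\|_p\leqslant C\big(M\|\mathbf EU_1\|+p\|U_1\|_p\big).$$

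**(T4)** *The $M$-estimate of Bizeul and Klartag* [4]. If $Z$ is standard Gaussian and $\|\cdot\|_K$ is the gauge of $K$, then $\mathbf E\|Z\|_K\leqslant\ell$.

Put $\tilde x=(x,1)$. By (T1) and (T2), the matrix $\Gamma$ whose rows are $M$ independent copies of $\tilde X$ satisfies
$$\|\Gamma\|_p\leqslant C\sqrt M. \tag{1}$$
By Jensen's inequality, the same holds for any conditional expectation of $\Gamma$.

**Quadratic polynomials.** Let $\mathcal Q$ be the space of polynomials
$$q(x)=\langle Ax,x\rangle-\operatorname{tr}A+\langle b,x\rangle$$
with $A$ symmetric. Let $\hat q$ be the $n\times(n+1)$ matrix $(2A\mid b)$, so that $\nabla q(x)=\hat q\tilde x$. We use two Euclidean norms on $\mathcal Q$, namely $\sigma(q)=\|q(X)\|_2$ and $|q|_\nabla=\|\hat q\|_{HS}$. They satisfy
$$\sigma(q)\leqslant C|q|_\nabla,\qquad |q|_\nabla\leqslant Cn^3\sigma(q). \tag{2}$$
The first inequality is (T1). For the second, $(1-1/n)K$ has measure at least $1/4$, and every chord of $K$ that meets it has length at least $2/n$. Conditioning on the chords in a unit direction $u$ gives $|\langle Au,u\rangle|\leqslant Cn^2\sigma(q)$. Finally $|b|\leqslant\sigma(q)+C\|A\|_{HS}$.

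We equip $\mathcal Q^*$ with the norm $\|\cdot\|_*$ dual to $\sigma$, and we identify a probability measure with the functional it defines on $\mathcal Q$. Thus $\mu$ is identified with $0$, and Theorem 1 asks for a convex combination of Dirac masses equal to $0$.

Fix a basis $(q_a)$ of $\mathcal Q$ which is orthonormal for $\sigma$ and orthogonal for $|\cdot|_\nabla$. Call $q_a$ *degenerate* if $|q_a|_\nabla^2>n^{1/4}$. For the ball, $|x|^2-n$ is an example.

**Stochastic localization.** We recall Eldan's process [10], in the form described in [15]. Let $B$ be a Brownian motion independent of $X$ and put $\theta_t=tX+B_t$. The conditional law $\mu_t$ of $X$ given $(\theta_s)_{s\leqslant t}$ has density on $K$ proportional to $\exp(\langle\theta_t,x\rangle-t|x|^2/2)$. Let $m_t$ and $\Sigma_t$ be its mean and covariance.

The process $\theta$ is the strong solution of $d\theta_t=m_t\,dt+dW_t$ for a Brownian motion $W$, and $X=\lim\theta_t/t$. We call such a process a *particle*. For $q\in\mathcal Q$ we have $d\mu_t(q)=\langle J_tq,dW_t\rangle$, where
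$$J_tq=\operatorname{Cov}_{\mu_t}(q,x)=\Sigma_t\hat q\,\tilde m_t+T_tA,\qquad T_tA=\int\langle A(x-m_t),x-m_t\rangle(x-m_t)\,d\mu_t .$$
Viewing $T_t$ as an operator on symmetric matrices with the Hilbert–Schmidt norm, we have
$$\|\Sigma_t\|\leqslant1/t,\qquad\|\Sigma_t\|_p\leqslant C\log^2n,\qquad\|T_t\|\leqslant C\|\Sigma_t\|^{3/2}. \tag{3}$$
The first bound is the Brascamp–Lieb inequality, and the third follows from (T1). The second follows from the first and from the estimate $\mathbf P(\|\Sigma_t\|\geqslant2)\leqslant e^{-c/t}$ for $t\leqslant c/\log^2n$ ([15, Lemma 5.2], combined with [14]).

We also need the following inequality from [14]:
$$\operatorname{Var}_\mu f\leqslant(2+Ct)\,\mathbf E\operatorname{Var}_{\mu_t}f. \tag{4}$$
Indeed, $\theta_t$ has Poincaré constant at most $Ct^2+t$, and the gradient of $\mu_t(f)$ in $\theta_t$ has squared norm at most $t^{-1}\operatorname{Var}_{\mu_t}f$.

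Set $G_t(q)=\mathbf E|J_tq|^2$. By (3) and (4), for $t\geqslant1$,
$$G_t(q)\leqslant\min\Big(\frac{\sigma(q)^2}t,\ \frac{C|q|_\nabla^2}{t^2}\Big),\qquad\int_1^\infty G_t(q)\,dt=\mathbf E\operatorname{Var}_{\mu_1}q\geqslant c\,\sigma(q)^2. \tag{5}$$

**Structure of the proof.** We divide the particles into a bounded number of groups. Particles in the same group are independent, while the Brownian motions of different groups are correlated so that their noises cancel. The idea is related to complete mixability [24] and to constrained random walks in discrepancy theory [18].

For the cancellation, all groups must produce nearly the same amount of noise in almost every direction of $\mathcal Q$. This is a sampling problem again, in a space of dimension about $n^2/2$, with only $Cn$ samples, each of rank at most $n$. Let $\Pi_t$ be the spectral projection of the form $t^2G_t$ on $(\mathcal Q,|\cdot|_\nabla)$ corresponding to the eigenvalues at least $n^{-2/5}$.

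**Proposition 1.** *(a) At most $\ell n^{7/8}$ of the $q_a$ are degenerate.*

*(b) For $t\geqslant1$, the rank of $\mathrm{Id}-\Pi_t$ is at most $Cn$.*

*(c) There is an integer $N_0\in[2n,Cn]$ with the following property. For each $t\geqslant1$, a group of $N_0$ independent particles satisfies, with probability at least $1-n^{-20}$,*
$$\frac45G_t(q)\leqslant\frac1{N_0}\sum_{i=1}^{N_0}|J_{t,i}q|^2\leqslant\frac65G_t(q)\quad\text{for all }q\text{ in the range of }\Pi_t. \tag{6}$$

Before time $1$ we have no such control, because $\Sigma_t$ may have large eigenvalues. We therefore let the particles run independently until time $1$ and cancel the accumulated error afterwards.

Call a random element of $\mathcal Q^*$ built from $M$ samples *tame* if, on an extension of the probability space, it can be written as $Z_1+\dots+Z_R+\rho$, where

- $R\leqslant C$;
- each $Z_r$ is a centered Gaussian vector with $\operatorname{Var}Z_r(q)\leqslant CM\sigma(q)^2$;
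- $\mathbf E\|\rho\|_*^2\leqslant\ell Mn^{7/8}$.

The summands may be dependent, and the constants do not depend on $K$, $n$ or $M$. Such a decomposition can always be generated from the element itself and independent randomness.

**Proposition 2.** *The following are tame:*

*(a) $\sum_{i=1}^M\mu_{1,i}$, for $M$ independent particles;*

*(b) $\sum_{i=1}^M(\delta_{Y_i}-\nu)$, where the $Y_i$ are i.i.d. with law $\nu=(1+h)\mu$ and $\|h\|_\infty\leqslant n^{-1/50}$.*

Section 3 derives the theorems from these propositions, which are proved in Sections 4 and 5.

## 3. Proof of the main results

A random element $\rho$ of $\mathcal Q^*$ is *negligible* if $\mathbf E\|\rho\|_*^2\leqslant\ell n^{15/8}$. We first show that, after time $1$, two groups can produce a prescribed Gaussian vector.

**Lemma 1.** *There is a quadratic form $H\geqslant c\sigma^2$ on $\mathcal Q$ with the following property. Take $2N_0$ independent particles, observed up to time $1$, and an independent centered Gaussian vector $Z\in\mathcal Q^*$ with covariance $N_0H$. Using $Z$ and further independent randomness, the particles can be continued so that each has the correct law and*
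$$Z-\sum_{i=1}^{2N_0}(\delta_{X_i}-\mu_{1,i})$$
*is negligible.*

*Proof.* For a single particle, $(\delta_X-\mu_1)(q)=\int_1^\infty\langle J_tq,dW_t\rangle$. The integrand is continuous. By (2) and (3) it satisfies $|J_tq|\leqslant Cn^4\sigma(q)/t$.

Choose a long and fine finite grid $1=t_0<t_1<\cdots$, with steps $\Delta_l\leqslant1$, such that the left-point sum approximates this integral within $1/n$ in $L^2(\mathcal Q^*)$. By (5), we may also require $H:=\sum_l\Delta_lG_{t_l}\geqslant c\sigma^2$. Write $Z=\sum_lz_l$, where the $z_l$ are independent centered Gaussian vectors with covariances $N_0\Delta_lG_{t_l}$, independent of the initial paths.

Split the particles into two groups of size $N_0$. Suppose that they have been constructed up to time $t_l$ using only $z_0,\dots,z_{l-1}$. Let $g_j\in\mathbf R^{nN_0}$, $j=1,2$, denote the next normalized Brownian increment of group $j$, and let $\xi_j$ be its contribution to the left-point sum. Given the past, $\xi_j$ is a linear function of $g_j$.

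Suppose first that both groups satisfy (6) at time $t_l$. Restrict all functionals to the range of $\Pi_{t_l}$, and choose coordinates in which $z_l$ has covariance $\mathrm{Id}$. Then $\xi_1$ and $\xi_2$ must have covariances $V_1,V_2$ between $\frac45\mathrm{Id}$ and $\frac65\mathrm{Id}$. The matrix $V=(\mathrm{Id}-V_1-V_2)/2$ has norm at most $0.7$. Hence
$$\begin{pmatrix}V_1&V\\V&V_2\end{pmatrix}$$
is the covariance of a Gaussian pair, whose sum has covariance $\mathrm{Id}$. Sample this pair conditionally on its sum being $z_l$. Then sample each $g_j$ from the standard Gaussian law, conditionally on its producing the corresponding member of the pair.

If (6) fails for one of the groups, take $g_1,g_2$ to be independent standard Gaussian vectors.

In both cases, each $g_j$ is standard Gaussian given the past. We fill in the step with independent Brownian bridges, and after the last grid point we use independent Brownian motions. Each group then consists of independent particles with the correct law, so Proposition 1(c) applies at every step.

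The errors $z_l-\xi_1-\xi_2$ are martingale differences, hence orthogonal. The failures of (6) contribute at most $\sum_lC\Delta_ln^{11}t_l^{-2}n^{-20}$ to their total variance. Otherwise the error vanishes on the range of $\Pi_{t_l}$, and its contribution is at most
$$9N_0\Delta_l\sum_aG_{t_l}\big((\mathrm{Id}-\Pi_{t_l})q_a\big).$$
At time $t$, each degenerate $q_a$ contributes at most $\min(1/t,\,Cn^6/t^2)$ to the inner sum, by (2) and (5). By Proposition 1(b), the other $q_a$ contribute together at most
$$n^{1/4}\cdot Cn\cdot n^{-2/5}t^{-2}\leqslant Cn^{7/8}t^{-2}.$$
Summing over $l$ and using Proposition 1(a) gives the bound $\ell N_0n^{7/8}$. ∎

**Lemma 2.** *There is an integer $N_1\leqslant Cn$, with $N_1/n$ larger than any prescribed absolute constant, such that the following holds. Let $N_1\leqslant M\leqslant3N_1$, and let $Y_1,\dots,Y_M$ and $\nu$ be as in Proposition 2(b). Then there are random points $X_1,\dots,X_{N_1}$, each with law $\mu$, such that*
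$$\sum_{i=1}^{N_1}\delta_{X_i}+\sum_{i=1}^M(\delta_{Y_i}-\nu)$$
*is negligible.*

*Proof.* Let $N_1=8jN_0$, where $j$ is a large constant. Divide $N_1$ particles into two halves, each made of $2j$ pairs of groups. Run all of them up to time $1$, independently of each other and of the $Y_i$. Let $E_1$ and $E_2$ be the sums of the $\mu_{1,i}$ over the two halves, and let $E_3=\sum(\delta_{Y_i}-\nu)$.

By Proposition 2, up to a negligible term, $-E_2-E_3$ is a sum of $R\leqslant C$ Gaussian vectors $Z_r$ with covariance at most $CjN_0H$. The constants $C$ here do not depend on $j$. We generate these vectors independently of the first half.

Put $k=\lceil C\sqrt j\,\rceil$. Adding to $Z_r/2k$, and subtracting from it, a suitable independent Gaussian vector gives
$$Z_r=k(Z_r'+Z_r''),$$
where $Z_r'$ and $Z_r''$ have covariance exactly $N_0H$. For $j$ large we have $2kR\leqslant2j$.

Apply Lemma 1 to the pairs of groups in the first half, so that each $Z_r'$ and each $Z_r''$ is produced $k$ times. The remaining pairs are even in number, and we let them produce Gaussian vectors that are opposite in pairs. The Dirac masses of the first half then add up to $E_1-E_2-E_3$, up to a negligible term.

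In the same way, continue the second half so that its Dirac masses add up to $E_2-E_1$, up to a negligible term. Adding the two sums proves the lemma. ∎

*Proof of Theorem 2.* For $2N_1\leqslant N\leqslant4N_1$, apply Lemma 2 with $h=0$ and $M=N-N_1$. This gives $N$ uniformly distributed points with
$$\mathbf E\Big\|\frac1N\sum_{i=1}^N\delta_{X_i}\Big\|_*^2\leqslant\ell n^{-1/8}. \tag{7}$$
A larger $N$ can be divided into blocks with sizes in this range, and (7) persists by convexity. By (2), $\|A^N-\mathrm{Id}\|_{HS}$ is at most $C$ times the norm in (7). ∎

*Proof of Theorem 1.* We first claim that for every $r\in\mathcal Q^*$ with $\|r\|_*\leqslant n^{-1/40}$ there is a probability measure $\alpha$, supported on at most $2N_1$ points of $K$, such that
$$\|\alpha-r\|_*\leqslant\ell n^{-1/16}. \tag{8}$$
Extend $r$ by zero on the constants. The $L^1(\mu)$ and $L^2(\mu)$ norms of quadratic polynomials are equivalent [7]. So the Hahn–Banach theorem gives a function $h$ with
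$$\|h\|_\infty\leqslant C\|r\|_*,\qquad\int h\,d\mu=0,\qquad\int hq\,d\mu=2r(q)\quad(q\in\mathcal Q).$$
Apply Lemma 2 with $M=N_1$ and $\nu=(1+h)\mu=2r$. For some outcome, the uniform measure on the $2N_1$ points satisfies (8).

Next we iterate (8). Suppose $\|r_0\|_*\leqslant1/n$, and put $w=n^{-1/32}$ and $L=640$. Given $r_j$, choose $\alpha_j$ by (8) and define $r_{j+1}$ by
$$r_j=(1-w)\alpha_j+wr_{j+1}.$$
Then $\|r_{j+1}-r_j\|_*\leqslant\ell n^{-1/32}$, so $\|r_j\|_*\leqslant n^{-1/40}$ for all $j\leqslant L$. The probability measure
$$\alpha=w^L\alpha_0+\sum_{j<L}(1-w)w^j\alpha_j$$
has at most $2LN_1$ atoms, and $\|\alpha-r_0\|_*=w^L\|\alpha_0-r_L\|_*\leqslant2n^{-20}$.

It remains to remove this last error. Let $\beta$ be the uniform measure on the vertices of a centered regular simplex of circumradius $1/2$. Its covariance is $\mathrm{Id}/4n$, and $\|\beta\|_*\leqslant Cn^4$ by (2). Put $\tau=n^{-6}$ and apply the preceding construction to $r_0=-\tau\beta/(1-\tau)$. Then $e=(1-\tau)\alpha+\tau\beta$ satisfies $\|e/\tau\|_*\leqslant2n^{-14}$.

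The functional $\beta-e/\tau$ prescribes a mean $a$ and a covariance $V$ with $|a|+\|V-\mathrm{Id}/4n\|\leqslant Cn^{-14}$. It is therefore represented by the image $\beta'$ of $\beta$ under $x\mapsto a+(4nV)^{1/2}x$. The $n+1$ atoms of $\beta'$ lie in $B_2^n\subset K$, and $(1-\tau)\alpha+\tau\beta'$ vanishes on $\mathcal Q$. ∎

*Proof of Theorem 3.* Take the $N=2N_1$ points of Lemma 2 with $h=0$. They include $N_1$ independent points $Y_i$. We have $\mathbf E|\langle a,\tilde X\rangle|\geqslant c|a|$ for $a\in\mathbf R^{n+1}$, and $N_1/n$ is large. So symmetrization and contraction show that, with probability at least $3/4$,
$$\sum_i|\langle a,\tilde Y_i\rangle|\geqslant cN|a|\quad\text{for all }a.$$
Apply this to $a=\hat q^{\,t}g$ and average over a standard Gaussian vector $g$. Together with (7), this gives points $x_1,\dots,x_N\in K$ such that, for all $q\in\mathcal Q$,
$$\sum_i|\nabla q(x_i)|\geqslant cN|q|_\nabla,\qquad\Big|\sum_iq(x_i)\Big|\leqslant\varepsilon N|q|_\nabla,\qquad\varepsilon=\ell n^{-1/16}.$$
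The first inequality survives, with $c/2$ in place of $c$, if each point moves by at most $c/2$.

By the Hahn–Banach theorem there are vectors $y_i$ with $|y_i|\leqslant C\varepsilon$ and $\sum\langle\nabla q(x_i),y_i\rangle=-\sum q(x_i)$ for all $q$. Then $\sum q(x_i+y_i)=\sum\langle Ay_i,y_i\rangle$. So the new points satisfy the second inequality with $C\varepsilon^2$ in place of $\varepsilon$.

Iterating, we reach an exact configuration after a total displacement of at most $C\varepsilon$ per point. Finally, $K+C\varepsilon B_2^n\subset(1+C\varepsilon)K$. ∎

## 4. Proof of Proposition 1: the moments method

The first lemma says that an operator spread over all rows has a small effect on a typical point.

**Lemma 3.** *Let $L$ be a linear map from a Euclidean space to the $n\times(n+1)$ matrices. Assume that $\|L(h)\|_{HS}\leqslant C|h|$, and that for each unit vector $u\in\mathbf R^n$ the map $h\mapsto L(h)^tu$ has Hilbert–Schmidt norm at most $C$. Let $R(x)$ be the operator $h\mapsto L(h)\tilde x$. Then $\|R(x)-R(y)\|\leqslant C|x-y|$, and for all $t$,*
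$$\|R(m_t)\|_p\leqslant\|R(X)\|_p\leqslant Cn^{1/4}.$$

*Proof.* The Lipschitz bound is immediate. Let $L_k(h)=L(h)^te_k$. The $(k,l)$ entry of $R(X)R(X)^*$ is $\langle L_kL_l^*\tilde X,\tilde X\rangle$.

The mean matrix $(\operatorname{tr}L_kL_l^*)_{k,l}$ has operator norm at most $C$, by the second hypothesis. By (T1), the variances of the entries add up to at most
$$C\sum_{k,l}\|L_kL_l^*\|_{HS}^2=C\|LL^*\|_{HS}^2\leqslant Cn.$$
Hence $\mathbf E\|R(X)\|^4\leqslant Cn$. Concentration gives the $L^p$ bound, and Jensen's inequality gives the bound for $m_t$. ∎

The second lemma turns an isomorphic bound into an almost isometric one, with no logarithmic loss. As in [2], we expand a trace, but we only need the degree of the expansion in the sample size. Extrapolation arguments of this kind go back to Bourgain and Tzafriri [7a]; see also [9].

**Lemma 4.** *Let $U_i$ be bounded i.i.d. symmetric random matrices of size at most $n^2$, with mean zero. Suppose that $\|\sum_{i\leqslant M}U_i\|_p\leqslant an$ for $n\leqslant M\leqslant2n$. Then for all $N\geqslant2n$,*
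$$\Big\|\sum_{i\leqslant N}U_i\Big\|_p\leqslant Ca\sqrt{nN}.$$

*Proof.* Write $p=2k$ and $f(M)=\mathbf E\operatorname{tr}(\sum_{i\leqslant M}U_i)^{2k}$. A term of the expansion vanishes unless each of its indices occurs at least twice. A pattern with $j$ distinct indices occurs $M(M-1)\cdots(M-j+1)$ times. Thus $f$ is a polynomial of degree at most $k$.

Put $d=\lfloor n/k\rfloor$. At the points $n,n+d,\dots,n+kd$ we have $0\leqslant f\leqslant n^2(an)^{2k}$. Lagrange interpolation gives
$$f(N)\leqslant n^2(an)^{2k}\sum_{j=0}^k\frac{N^k}{d^k\,j!\,(k-j)!}\leqslant n^2(an)^{2k}\Big(\frac{4eN}n\Big)^k .$$
Taking $2k$-th roots proves the lemma. ∎

*Proof of Proposition 1.* Fix $t\geqslant1$ and omit it from the notation. Set
$$S=t\Sigma,\qquad\bar S=\mathbf ES,\qquad\bar M=\mathbf E\,\tilde m\otimes\tilde m,\qquad g(q)=t^2G_t(q).$$
We have $0\leqslant S\leqslant\mathrm{Id}$, and $\bar S\geqslant c\,\mathrm{Id}$ by (4). Comparing $m$ with the estimator $\theta/(1+t)$ gives $\mathbf E\Sigma\leqslant\mathrm{Id}/(1+t)$, hence $\frac12\mathrm{Id}\leqslant\bar M\leqslant\mathrm{Id}$.

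The vector $m$ is a $(1/t)$-Lipschitz function of $\theta$, so its Poincaré constant is at most $C$. By duality, every real random variable $y$ satisfies
$$\|\mathbf E\,y(\tilde m\otimes\tilde m-\bar M)\|_{HS}\leqslant C\|y\|_2. \tag{9}$$

*Step 1: a linear regression.* Define
$$w(q)=\bar S^{-1}\,\mathbf E\big[(tJq)\,\tilde m^t\big]\,\bar M^{-1}.$$
Bessel's inequality gives
$$\|w(q)\|_{HS}^2\leqslant Cg(q)\leqslant C|q|_\nabla^2. \tag{10}$$
Since $tJq=S\hat q\tilde m+tTA$, we have $w(q)=\hat q+L(q)$, where $L(q)=\bar S^{-1}F(q)\bar M^{-1}$ and
$$F(q)=\mathbf E\big[(S-\mathrm{Id})\,\hat q\,(\tilde m\otimes\tilde m-\bar M)\big]+\mathbf E\big[(tTA)\,\tilde m^t\big].$$

Let $u$ be a unit vector. Apply (9) to each coordinate of $(S-\mathrm{Id})u$, and Bessel's inequality to the second term of $F$. This shows that the map $q\mapsto F(q)^tu$, defined on $(\mathcal Q,|\cdot|_\nabla)$, has squared Hilbert–Schmidt norm at most
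$$C\,\mathbf E|(\mathrm{Id}-S)u|^2+C\,\mathbf E\|tT^*u\|_{HS}^2\leqslant C\,\mathbf E\langle(\mathrm{Id}-S)u,u\rangle+C/t .$$
Together with (10), this shows that $L$ satisfies the hypotheses of Lemma 3. Summing over a basis of vectors $u$, we also get
$$\|L\|_{HS}^2\leqslant C\big(\mathbf E\operatorname{tr}(\mathrm{Id}-S)+n/t\big). \tag{11}$$

*Step 2: counting the exceptional directions.* Let $c_1$ be a small constant. On any subspace where $g(q)\leqslant c_1|q|_\nabla^2$, inequality (10) forces $\|L(q)\|_{HS}\geqslant|q|_\nabla/2$. Such a subspace has dimension at most $4\|L\|_{HS}^2\leqslant Cn$. This proves (b).

For (a), consider $Y=\theta/t$, which has the law of $X+Z/\sqrt t$ with $Z$ standard Gaussian. Its score is $t(m-Y)$, so its Fisher information is $t\,\mathbf E\operatorname{tr}(\mathrm{Id}-S)$. Fisher information decreases along the heat flow, so de Bruijn's identity gives
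$$\mathbf E\operatorname{tr}(\mathrm{Id}-S)\leqslant2\big(\operatorname{Ent}Y-\log\operatorname{vol}K\big),$$
where $\operatorname{Ent}$ denotes differential entropy.

Integration in polar coordinates gives $\int\exp(-2n(\|y\|_K-1)_+)\,dy\leqslant2\operatorname{vol}K$. By Gibbs' inequality,
$$\operatorname{Ent}Y\leqslant\log(2\operatorname{vol}K)+2n\,\mathbf E\|Z\|_K/\sqrt t.$$
So (T4) and (11) give $\|L\|_{HS}^2\leqslant C+\ell n/\sqrt t$.

Now take $t=c_1n^{1/4}$. On the span of the degenerate $q_a$, (5) gives $g(q)\leqslant t\sigma(q)^2\leqslant c_1|q|_\nabla^2$. This span therefore has dimension at most $\ell n^{7/8}$.

*Step 3: the two-sided bound.* Return to an arbitrary $t\geqslant1$, and equip the range of $\Pi_t$ with the Euclidean norm $\sqrt g$. On this space $|q|_\nabla\leqslant n^{1/5}\sqrt{g(q)}$. Write
$$tJq=S\,w(q)\,\tilde m+Dq,\qquad Dq=-S\,L(q)\,\tilde m+tTA .$$
The first identity and (10) give $\mathbf E|Dq|^2\leqslant Cg(q)$. The second, with Lemma 3 and (3), gives $\|D\|_p\leqslant Cn^{1/4+1/5}$.

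For $M$ independent particles, (T3) therefore yields
$$\Big\|\sum_iD_i^*D_i\Big\|_p\leqslant C(M+pn^{9/10})\leqslant CM.$$
Moreover,
$$\sum_i|S_iw(q)\tilde m_i|^2\leqslant Cg(q)\,\|\Gamma'\|^2,$$
where the matrix $\Gamma'$ with rows $\tilde m_i$ satisfies (1).

It follows that the centered operators $U_i=t^2J_i^*J_i-\mathrm{Id}$ satisfy $\|\sum_{i\leqslant M}U_i\|_p\leqslant CM$. Lemma 4 gives
$$\Big\|\frac1{N_0}\sum_{i\leqslant N_0}U_i\Big\|_p\leqslant C\sqrt{n/N_0}.$$
This is at most $1/(5e)$ when $N_0/n$ is a large constant, and Markov's inequality proves (c). ∎

## 5. Proof of Proposition 2: Gaussian decompositions

We view the quadratic variation $[\Xi]$ of a $\mathcal Q^*$-valued martingale as an operator on $(\mathcal Q,\sigma)$. All martingales below are continuous and start at $0$. The first part of the next lemma is a known device; see Eldan and Lehec [11].

**Lemma 5.** *(i) If $\|[\Xi]_\infty\|_p\leqslant CM$, then $\Xi_\infty$ is tame.*

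*(ii) If $\operatorname{Var}\zeta_\infty(q)\leqslant C\sigma(q)^2$ for all $q$ and $\|[\zeta]_\infty\|_p\leqslant n^{0.99}$, then the sum of $M$ independent copies of $\zeta_\infty$ is tame.*

*Proof.* (i) Let $\tau$ be the time at which $\|[\Xi]\|$ reaches $b=eCM$. Then $\mathbf P(\tau<\infty)\leqslant n^{-20}$, so
$$\mathbf E\|\Xi_\infty-\Xi_\tau\|_*^2\leqslant n^2\,\mathbf E\big(\|[\Xi]_\infty\|\mathbf 1_{\tau<\infty}\big)\leqslant1.$$
Let $g$ be an independent standard Gaussian vector. The two vectors
$$\Xi_\tau\pm(b\,\mathrm{Id}-[\Xi]_\tau)^{1/2}g$$
have average $\Xi_\tau$. Each is Gaussian with covariance $b\,\mathrm{Id}$, because $\exp(i\Xi(q)+[\Xi(q)]/2)$ stopped at $\tau$ is a bounded martingale.

(ii) Apply (T3) to the quadratic variations, then use (i). ∎

To handle small times we use a martingale which, up to a time change and scaling, is Föllmer's drift. Put $Y=X-B_1=2X-\theta_1$, and let $v_s$ be the conditional expectation of $Y$ given $(\theta_r)_{r\leqslant s}$. Then
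$$v_s=(1+s)m_s-\theta_s\quad(s\leqslant1),\qquad v_s=2m_s-\theta_1\quad(s\geqslant1).$$
Hence $dv_s=D_s\,dW_s$, where $D_s=(1+s)\Sigma_s-\mathrm{Id}$ for $s<1$ and $D_s=2\Sigma_s$ for $s\geqslant1$.

**Lemma 6.** *For $M$ independent particles, let $V_s$ be the matrix with rows $v_{s,i}$. Then*
$$\Big\|\int_0^\infty\max_i\|D_{s,i}\|^2\,\|V_s\|^2\,ds\Big\|_p\leqslant CM.$$

*Proof.* By Jensen's inequality and (1), $\|V_s\|_{4p}\leqslant C\sqrt M$ for all $s$. With (3), this handles the ranges $s\geqslant1$ and $s\leqslant s_0:=\log^{-4}n$. On $[s_0,1]$ we have $\|D_s\|\leqslant3/s$, so it suffices to prove that
$$\|V_s\|_{2p}\leqslant Cs^{3/5}\sqrt M. \tag{12}$$

Fix a unit vector $u$ and write $\langle v_s,u\rangle=f(\theta_s)$. Let $\varphi(x)=\mathbf Ef(sx+B_s)$. Since $Y$ is uncorrelated with $\theta_s$, we have $\mathbf Ef(\theta_s)\theta_s=0$. Therefore
$$\|f\|_2^2=\mathbf E\,f(\theta_s)\langle X-B_s,u\rangle=(1+s)\,\mathbf E\,\varphi(X)\langle X,u\rangle. \tag{13}$$
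Gaussian integration by parts gives
$$\mathbf E\nabla\varphi(X)=\mathbf Ef(\theta_s)B_s=-s\,\mathbf Ef(\theta_s)X,\qquad\nabla^2\varphi(x)=\mathbf Ef(sx+B_s)(B_s\otimes B_s-s\,\mathrm{Id}).$$
By Bessel's inequality,
$$|\mathbf E\nabla\varphi(X)|\leqslant s\|f\|_2,\qquad\mathbf E\|\nabla^2\varphi(X)\|_{HS}^2\leqslant2s^2\|f\|_2^2.$$
Two applications of (T1) give $\operatorname{Var}\varphi(X)\leqslant Cs^2\|f\|_2^2$. Now (13) yields $\|f\|_2\leqslant Cs$.

Also $\|f\|_{12}\leqslant\|\langle Y,u\rangle\|_{12}\leqslant C$. By Hölder's inequality, $\|f\|_3\leqslant Cs^{3/5}$.

Finally, $v_s$ is a $C/\sqrt s$-Lipschitz function of $(X,B_s/\sqrt s)$. So $|v_s|$ and $\|V_s\|$ are within $\ell$ of their medians in $L^{2p}$. In particular, $\max_i|v_{s,i}|\leqslant Cs\sqrt n$ with probability at least $0.9$. Then (T2) bounds the median of $\|V_s\|$ by $Cs^{3/5}\sqrt M$, and (12) follows. ∎

*Proof of Proposition 2.* Both sums have variance at most $2M\sigma(q)^2$ in each direction $q$. By Proposition 1(a), their components along the degenerate $q_a$ can be put into the remainder. We may therefore restrict attention to the span $\mathcal Q_0$ of the other $q_a$, on which
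$$|q|_\nabla\leqslant n^{1/8}\sigma(q).$$

*Step 1: splitting a polynomial.* Define
$$A'=\tfrac12\,\mathbf E\,q(X)(X\otimes X-\mathrm{Id}),\qquad q'(x)=\langle A'x,x\rangle-\operatorname{tr}A',\qquad q''=q-q'.$$
By (T1) and duality, $\|A'\|_{HS}\leqslant C\sigma(q)$. Hence $\sigma(q'')\leqslant C\sigma(q)$ and $|q''|_\nabla\leqslant C|q|_\nabla$.

Let $\kappa_3,\kappa_4$ be the cumulant tensors of $X$. Then
$$\widehat{q''}=\big(-\kappa_4(A,\cdot,\cdot)-\kappa_3(b,\cdot,\cdot)\mid b\big).$$
For a unit vector $u$, both $\kappa_3(u,\cdot,\cdot)$ and $\kappa_4(u,\cdot,\cdot,\cdot)$ have Hilbert–Schmidt norm at most $C$. These are special cases of the cumulant estimate in [5], and they also follow from (T1).

For $\kappa_3$ this is immediate. For $\kappa_4$, let $\Theta$ be a symmetric $3$-tensor and put
$$P(x)=\Theta(x,x,x)-3\sum_j\Theta(e_j,e_j,x).$$
Then $\kappa_4(u,\Theta)=\mathbf E\langle X,u\rangle P(X)$ and $\mathbf E\nabla P(X)=0$. Two applications of (T1) give $\operatorname{Var}P(X)\leqslant C\|\Theta\|_{HS}^2$.

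Thus Lemma 3 applies to the map $q\mapsto\widehat{q''}$ on $(\mathcal Q,|\cdot|_\nabla)$.

*Step 2: the part $q''$.* Consider the martingale $q\mapsto\mu_s(q'')$ on $\mathcal Q_0$. Its integrand is
$$\Sigma_s\widehat{q''}\tilde m_s+T_s(A-A').$$
By Lemma 3 and (3), this operator has $L^{2p}$ norm at most $\ell n^{1/4+1/8}/(1+s)$. So the quadratic variation has $L^p$ norm at most $\ell n^{3/4}$. By Lemma 5(ii), both
$$q\mapsto\sum_iq''(X_i)\qquad\text{and}\qquad q\mapsto\sum_i\mu_{1,i}(q'')$$
are tame.

*Step 3: the part $q'$.* Since $\|A'\|_{HS}\leqslant C\sigma(q)$, it is enough here to bound quadratic variations in terms of $\|A'\|_{HS}^2$. We use the identity
$$q'(X)=\big(\langle A'Y,Y\rangle-2\operatorname{tr}A'\big)+2\langle A'X,B_1\rangle-\big(\langle A'B_1,B_1\rangle-\operatorname{tr}A'\big). \tag{14}$$
The last two terms are stochastic integrals against $B$, in the filtration where $X$ is known at time $0$. Summed over $M$ particles, their quadratic variations are
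$$4\sum_i|A'X_i|^2\qquad\text{and}\qquad4\int_0^1\sum_i|A'B_{s,i}|^2ds.$$
Both sums are tame, by (1), its Gaussian analogue and Lemma 5(i).

For the first term of (14), put $a_s=1+\min(s,1)$. The conditional covariance of $Y$ at time $s$ is $a_s^2\Sigma_s+(1-s)_+\mathrm{Id}$. Itô's formula shows that this term equals
$$\int_0^\infty2\langle D_sA'v_s,dW_s\rangle+\int_0^\infty a_s^2\langle T_sA',dW_s\rangle. \tag{15}$$

The sum of $M$ copies of the first integral is tame, by Lemmas 6 and 5(i). Lemma 6 also shows that a single copy has variance at most $C\|A'\|_{HS}^2$.

By (T1), the whole of (15) has variance at most $C\|A'\|_{HS}^2$. So the same is true of the second integral. By (3), its quadratic variation has $L^p$ norm at most $\ell$, and Lemma 5(ii) applies.

We have shown that $q\mapsto\sum_iq'(X_i)$ is tame. Next, $q\mapsto\sum_i(\delta_{X_i}-\mu_{1,i})(q')$ has quadratic variation at most
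$$C\|A'\|_{HS}^2\int_1^\infty\big(s^{-2}\|\Gamma_s\|^2+Ms^{-3}\big)\,ds,$$
where $\Gamma_s$ has rows $m_{s,i}$. It is tame by (1) and Lemma 5(i). Subtracting, and adding the result of Step 2, proves (a). It also proves (b) when $h=0$.

*Step 4: a bounded perturbation.* Let $\varepsilon=\|h\|_\infty$. For a closed set $E$,
$$\nu(E)\leqslant\mu(E)+\varepsilon\min\big(\mu(E),1-\mu(E)\big).$$
By Cheeger's inequality, the right-hand side is at most $\mu(E+C\varepsilon B_2^n)$. Strassen's theorem then gives a coupling of $X$ with a vector $X^\nu$ of law $\nu$ such that $|X-X^\nu|\leqslant C\varepsilon$ almost surely.

Let $\zeta=\delta_{X^\nu}-\delta_X-\nu$, restricted to $\mathcal Q_0$. It is centered, and $\operatorname{Var}\zeta(q)\leqslant C\sigma(q)^2$. With $z=(X+X^\nu)/2$ we have
$$q(X^\nu)-q(X)=\big\langle2A'z+\widehat{q''}\tilde z,\ X^\nu-X\big\rangle .$$
Lemma 3 therefore gives
$$\|\zeta\|_{2p}\leqslant C\varepsilon\big(\sqrt n+n^{3/8}\big)\leqslant Cn^{12/25}.$$

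Realize $\zeta$ as the terminal value of a martingale in some Brownian filtration. By Burkholder's inequality in Hilbert space,
$$\|\operatorname{tr}[\zeta]_\infty\|_p\leqslant Cp^2n^{24/25}\leqslant n^{0.99}.$$
So a sum of $M$ independent copies of $\zeta$ is tame, by Lemma 5(ii). Adding the case $h=0$ proves (b). ∎
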